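# When Decision Thresholds Collapse under a Stochastic Deadline, and When the Collapse Accelerates

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of two-choice decisions under time pressure often use thresholds that collapse over time. Frazier and Yu showed that the Bayes-optimal thresholds collapse monotonically if the deadline has a nondecreasing hazard rate and missing it costs at least half as much as an error. We sharpen this theorem in two ways. First, for all positive sampling and deadline costs, we determine exactly which deadline distributions give monotone collapse for every pair of observation densities. Second, when the log-likelihood ratio of one observation has a log-concave density, as in the Gaussian case, we show that the collapse strictly *accelerates*: unless sampling is never worthwhile, the upper threshold is strictly concave in time and the lower one is strictly convex. This holds for a fixed deadline whose penalty is at least half that of an error, and for a geometric deadline cut off at a fixed time whose penalty is at least that of an error. For the latter penalties we also determine exactly which deadlines give concavity, up to the step at which the thresholds meet, for all Gaussian observations. Concavity carries over to the drift-diffusion limit, and it can fail for Bernoulli observations.

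## 1 Introduction

An observer who must choose between two hypotheses, and who faces no deadline, does best by accumulating evidence until it reaches one of two constant thresholds [1]. Under a fixed deadline the optimal thresholds move toward each other [2]. Frazier and Yu [3] extended this to stochastic deadlines. They proved that the beliefs at which it is optimal to keep sampling form a shrinking interval, provided that the hazard rate of the deadline is nondecreasing and that the penalty $d$ for missing it is at least $1/2$, in units of the cost of an error. Their theorem does not say whether these assumptions are needed, or what shape the collapse takes. The shape matters in practice, since collapsing thresholds are fitted to behavioral data through assumed functional forms [4].

Later work has treated reward-rate objectives [5], deadlines that depend on the hypothesis [6], and composite hypotheses [7, 8]. General comparison results for impatience and time pressure appear in [9, 10]. For diffusions, finite-horizon thresholds have been characterized by integral equations [11], and there are results on their strict monotonicity [12] and differentiability [13]. If the cost of time may vary arbitrarily, optimality places essentially no restriction on the thresholds [14]. The closest results on curvature that we know of concern the single exercise boundary of the American put in continuous time [15, 16], and build on work on the Stefan problem [17]. We know of no earlier proof of concavity for sequential testing, even with a fixed deadline and Gaussian or Brownian observations.

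In this work, we first find the exact range of validity of the theorem of [3]. Let $c<1/2$ be the cost of one sample. If $c+d\ge 1/2$, the collapse is monotone for all observation densities if and only if the hazard rate, truncated at $(1/2-c)/d$, is nondecreasing. If $c+d<1/2$, it is monotone for all observation densities if and only if the hazard rate is constant (Theorem 1).

Our main result strengthens monotonicity to strict concavity (Theorem 2). It assumes a log-likelihood ratio with a log-concave density, and a hazard rate that equals a constant $h$ with $h(1-d)<c$ until it jumps high enough to end sampling. For $d\ge1-2c$ we prove a converse (Theorem 3). The model and these results are in Sec. 2. We then examine Bernoulli observations and the drift-diffusion model (Sec. 3).

## 2 Decision Thresholds under a Stochastic Deadline

We use the model of [3]. Given $\theta\in\{0,1\}$, the observations $x^1,x^2,\dots$ are i.i.d. with density $f_\theta$ with respect to some common measure. The posterior probability of $\theta=1$ at time $t$ is $p^t$. The deadline $D\in\{1,2,\dots,\infty\}$ has a known distribution and is independent of $\theta$ and of the observations. A policy chooses a stopping time $\sigma$ and a decision $\delta$. The trial ends at $\tau=\min(\sigma,D)$, and the expected loss is

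$$\mathbb P\{\delta\ne\theta,\ \tau<D\}+c\langle\tau\rangle+d\,\mathbb P\{\tau\ge D\}. \tag{1}$$

We assume only that $d>0$ and $0<c<1/2$. If $c\ge1/2$, nothing is ever gained by sampling.

Let $\mathcal T\triangleq\{t\ge0:\mathbb P\{D>t\}>0\}$. The *hazard rate* is $h_t\triangleq\mathbb P\{D=t+1\mid D>t\}$ for $t\in\mathcal T$, and we set $h_t=1$ for $t\notin\mathcal T$. We also define

$$h^*\triangleq\frac{1/2-c}{d},\qquad \eta\triangleq\frac12\int\min(f_0,f_1).$$

At a hazard rate of $h^*$ or more, even a perfectly informative sample is not worth waiting for. The number $\eta$ is the error probability after one sample, starting from even odds. By a *Gaussian pair* we mean $f_0=N(0,1)$ and $f_1=N(\mu,1)$ with $\mu>0$.

### 2.1 Dynamic Programming

Stopping at belief $p$ costs $g(p)\triangleq\min(p,1-p)$. Let $V(t,p)$ be the least expected loss given $D>t$ and $p^t=p$, not counting the cost $ct$ already paid. For a bounded function $\phi$ on $[0,1]$, define

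$$P\phi(p)\triangleq\langle\phi(p^{t+1})\mid p^t=p\rangle,\qquad S_h\phi\triangleq\min\{g,\ c+hd+(1-h)P\phi\}.$$

If a decision is forced at time $t+N$, backward induction gives the value $S_{h_t}\cdots S_{h_{t+N-1}}g$. Forcing a decision adds at most $\mathbb P\{\tau>t+N\mid D>t\}$ to the loss of a policy. Since $c>0$, this tends to zero for every policy of finite loss. Hence

$$V(t,\cdot)=\lim_{N\to\infty}S_{h_t}\cdots S_{h_{t+N-1}}g, \tag{2}$$

and

$$V(t,\cdot)=\min\{g,Q(t,\cdot)\},\qquad Q(t,\cdot)\triangleq c+h_td+(1-h_t)PV(t+1,\cdot). \tag{3}$$

The *continuation region* is $C^t\triangleq\{p:Q(t,p)<g(p)\}$. We call the regions *nested* if $C^{t+1}\subseteq C^t$ whenever $t+1\in\mathcal T$. The cost of taking exactly one more sample is $M_h\triangleq c+hd+(1-h)Pg$. It satisfies $Q(t,\cdot)\le M_{h_t}$ and $M_h(1/2)=c+hd+(1-h)\eta$.

The first lemma is the classical interval property, as in [3]. It holds for every deadline.

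**Lemma 1.** *Let $R$ be $Q(t,\cdot)$ or $M_h$. Then $R$ is concave, and $\{R<g\}$ is either empty or an interval $(a,b)$ with $c\le a<1/2<b\le1-c$. In the second case $R=g$ at $a$ and $b$, and $R>g$ outside $[a,b]$.*

*Proof.* If $\phi$ is concave, so is $(r_0,r_1)\mapsto(r_0+r_1)\phi(r_1/(r_0+r_1))$. Substituting $r_0=(1-p)f_0(x)$ and $r_1=pf_1(x)$ and integrating over $x$ shows that $P\phi$ is concave. By Eqs. 2 and 3, $R$ is concave, and hence continuous on $(0,1)$. Also $R\ge c$. On $[0,1/2]$ the function $R-g$ is therefore concave, and it is positive on $[0,c)$. Once it reaches zero it must decrease strictly. The same argument applies on $[1/2,1]$, starting from the right endpoint. $\square$

We write $C^t=(a^t,b^t)$, and put $a^t=b^t=1/2$ when $C^t$ is empty.

The next lemma says that a higher hazard rate is harmful wherever sampling is worthwhile. Comparisons of this type appear in [3, 9]. Making the comparison only inside the continuation region lets us replace $d\ge1/2$ by $c+d\ge1/2$.

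**Lemma 2.** *Suppose that $c+d\ge1/2$, that $0\le h\le h'\le1$, and that $\phi\le\phi'$. Let $R=c+hd+(1-h)P\phi$ and $R'=c+h'd+(1-h')P\phi'$. Then $R(p)\le R'(p)$ whenever $R'(p)<g(p)$. In particular, $S_h\phi\le S_{h'}\phi'$.*

*Proof.* Let $m=P\phi'(p)$. From $R'(p)<g(p)\le c+d$ we get $m<d$. Hence $R(p)\le c+m+h(d-m)\le c+m+h'(d-m)=R'(p)$. $\square$

We can now say exactly when the regions are nested. Sufficiency comes from Lemma 2. For necessity we use very informative observations, which make the thresholds follow the current hazard rate, and rarely informative ones, for which a cheap deadline is a benefit.

**Theorem 1.** *Fix $c$, $d$ and the distribution of $D$.*

*(a) If $c+d\ge1/2$, the regions are nested for every pair $(f_0,f_1)$ if and only if $\min(h_t,h^*)$ is nondecreasing in $t$. When this condition fails, nesting fails for some Gaussian pair.*

*(b) If $c+d<1/2$, the regions are nested for every pair $(f_0,f_1)$ if and only if $h_t$ is constant on $\mathcal T$.*

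*Proof.* We begin with sufficiency in (a). If $h\ge h^*$ and $\phi\ge0$, then $c+hd+(1-h)P\phi\ge1/2$, so $S_h\phi=g$. Replacing $h_t$ by $\min(h_t,h^*)$ therefore changes neither $V$ nor the regions $C^t=\{V(t,\cdot)<g\}$. We may thus assume that $h_t$ is nondecreasing. Repeated use of Lemma 2 in Eq. 2 gives $V(t+1,\cdot)\le V(t+2,\cdot)$, and one more use gives $C^{t+1}\subseteq C^t$.

Sufficiency in (b) is immediate, since either $\mathcal T=\{0\}$ or the problem is the same at all times.

For necessity, suppose first that $h_{t+1}<\min(h_t,h^*)$ for some $t+1\in\mathcal T$. Choose $p$ with

$$c+h_{t+1}d<g(p)<c+\min(h_t,h^*)\,d.$$

Then $p\notin C^t$. On the other hand, $Pg(p)=\int\min\{pf_1,(1-p)f_0\}\le2\eta$, so $Q(t+1,p)\le c+h_{t+1}d+2\eta$. For Gaussian pairs $\eta\to0$ as $\mu\to\infty$, and so $p\in C^{t+1}$ for large $\mu$. This completes (a). In case (b) we have $h^*>1$, so the same argument shows that $h_t$ must be nondecreasing on $\mathcal T$.

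It remains to exclude $h_t<h_{t+1}$ in case (b). Since $c+d<1/2$, we may choose $\varepsilon$ with $2c<\varepsilon<c/(c+d)$. Let each observation reveal $\theta$ with probability $\varepsilon$ and be blank otherwise. Then $P\phi=(1-\varepsilon)\phi$ whenever $\phi(0)=\phi(1)=0$. Consequently $M_h(p)-g(p)$ has the sign of $\gamma(h)-g(p)$, where

$$\gamma(h)\triangleq\frac{c+hd}{\varepsilon+h(1-\varepsilon)}.$$

Our choice of $\varepsilon$ makes $\gamma$ strictly decreasing, with $\gamma(0)<1/2$. Thus $C^{t+1}$ is nonempty, and its lower endpoint $a$ satisfies $a\le\gamma(h_{t+1})<\gamma(h_t)$. Since $V(t+1,a)=g(a)$, we obtain $Q(t,a)=M_{h_t}(a)>g(a)$. By continuity, points just to the right of $a$ belong to $C^{t+1}$ but not to $C^t$. $\square$

In [3], ties are counted as continuation, so that the regions are closed. When $c+d>1/2$, the proof of Lemma 2 also works under the hypothesis $R'(p)\le g(p)$. The argument above therefore recovers that form of the theorem as well.

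We can also find the time at which the thresholds meet.

**Proposition.** *If $c+d\ge1/2$ and $\min(h_t,h^*)$ is nondecreasing, then $C^t=\emptyset$ if and only if $c+h_td+(1-h_t)\eta\ge1/2$.*

*Proof.* If the inequality fails, then $Q(t,1/2)\le M_{h_t}(1/2)<1/2$, so $1/2\in C^t$. If it holds, Lemma 1 gives $S_{h_t}g=g$. Lemma 2, applied to the truncated hazard rates, then gives $S_{h_j}g=g$ for all $j\ge t$. By Eq. 2, $V(t,\cdot)=g$. $\square$

This corrects the proposition in [3], which asserts that the region is eventually empty whenever $D$ is almost surely finite. A geometric deadline with $c+hd+(1-h)\eta<1/2$ is a counterexample.

### 2.2 Curvature of the Thresholds

Call $(f_0,f_1)$ a *log-concave pair* if the two distributions are mutually absolutely continuous and $\log(f_1(x)/f_0(x))$ has, under $f_0$, a log-concave density $\omega$ on $\mathbb R$. Its density under $f_1$ is then $e^\ell\omega(\ell)$, so the definition is symmetric in the two hypotheses. Gaussian pairs are log-concave. So are pairs of distinct gamma distributions with a common shape parameter of at least one.

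In Lemmas 3–6 we fix a log-concave pair and a hazard rate $h\in[0,1)$ such that

$$h(1-d)<c,\qquad c+hd+(1-h)\eta<1/2. \tag{4}$$

We study $S_h^ng$, the value when at most $n$ samples remain. It is convenient to use the log-odds $u=\operatorname{logit}p=\log(p/(1-p))$. Define

$$y_n(u)\triangleq1-(1+e^u)\,S_h^ng(p),\qquad K\phi(u)\triangleq(1-h)\int\phi(u+\ell)\,\omega(\ell)\,d\ell,$$

$$k(u)\triangleq\kappa_1e^u+\kappa_0,\qquad\kappa_1\triangleq c+hd>0,\qquad\kappa_0\triangleq c-h(1-d)>0.$$

Since $(1+e^u)(pf_1+(1-p)f_0)=(1+e^uf_1/f_0)f_0$, the definition of $S_h$ becomes

$$y_0(u)=(1-e^u)^+,\qquad y_n=\max\{y_0,\ X_n-k\},\qquad X_n\triangleq Ky_{n-1}. \tag{5}$$

We have $y_1\ge y_0$, and so $y_{n+1}\ge y_n$ by induction. The continuation regions $\{X_n-k>y_0\}$ therefore grow with $n$. By Eq. 4 and Lemma 1, they are bounded intervals $(A_n,B_n)$ containing $0$. We put $A_0=B_0=0$. Then $y_n=1-e^u$ on $(-\infty,A_n]$ and $y_n=0$ on $[B_n,\infty)$, while $y_n=X_n-k$ on $[A_n,B_n]$ for $n\ge1$.

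Our goal is to show that the steps $v_n\triangleq B_{n+1}-B_n$ decrease. We shift $y_{n+1}$ by $v_n$, so that its upper threshold falls on that of $y_n$, and compare the two functions. Counting the crossings between a solution and its translates is an old device for moving fronts [18]. The difficulty here is that the two terms of $k$ scale differently under a shift. We therefore use two expressions in $y_n$ and its derivative, from each of which $k$ cancels. Every mixture of the two changes sign at most once (Lemma 5). A mixture tuned to the current threshold then bounds the next step (Lemma 6).

Primes now denote right derivatives in $u$. We define

$$F_n\triangleq y_n-y_n',\qquad G_n\triangleq-y_n'.$$

**Lemma 3.** *For $n\ge0$ we have $0\le F_n\le1$, $0\le G_n(u)\le e^u$, and $v_n>0$. For $n\ge1$, the function $X_n$ is nonincreasing, tends to $0$ at $+\infty$, and is continuously differentiable with $X_n'=Ky_{n-1}'$. The function $X_n-k$ is strictly decreasing and vanishes at $B_n$.*

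*Proof.* By induction in Eq. 5, $y_n$ is convex as a function of $z=e^u$. It equals $1-z$ for small $z$ and $0$ for large $z$. Its tangent lines therefore have slopes in $[-1,0]$ and intercepts in $[0,1]$. The slope is $-G_n/z$ and the intercept is $F_n$, which gives the bounds.

In particular, $y_n$ is bounded, nonincreasing and Lipschitz in $u$. The claims about $X_n$ follow from dominated convergence, Fubini's theorem, and the continuity of the convolution of a bounded function with an integrable one. Since $B_n>0$ for $n\ge1$, we have $X_n(B_n)-k(B_n)=y_0(B_n)=0$.

Finally, $\int e^\ell\omega=\int\omega=1$, so $\omega$ has mass on both sides of $0$. Being log-concave, it is positive near $0$. We know that $v_0>0$. If $v_{n-1}>0$, then $y_n>0=y_{n-1}$ on $(B_{n-1},B_n)$. Hence $X_{n+1}(B_n)>X_n(B_n)=k(B_n)$, and so $v_n>0$. $\square$

Say that a function $\phi$ is *upcrossing* if there are no points $u<\tilde u$ with $\phi(u)>0>\phi(\tilde u)$. The next lemma is the classical variation-diminishing property of log-concave kernels [19]. We include its short proof.

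**Lemma 4.** *If $\phi$ is bounded, measurable and upcrossing, then $K\phi$ is upcrossing.*

*Proof.* Let $u<\tilde u$. If $\phi(r)>0>\phi(s)$, then $s<r$, and log-concavity gives

$$\omega(r-u)\,\omega(s-\tilde u)\le\omega(r-\tilde u)\,\omega(s-u).$$

Multiplying by $\phi^+(r)\phi^-(s)$ and integrating, we get $K\phi^+(u)\,K\phi^-(\tilde u)\le K\phi^+(\tilde u)\,K\phi^-(u)$. If $K\phi(u)>0>K\phi(\tilde u)$, the opposite strict inequality would hold. $\square$

We now introduce the comparison functions. For a shift $v>0$ and a weight $\alpha\in[0,1]$, write $\rho=e^v$ and

$$\Omega_n^\alpha(u)\triangleq\alpha\,[F_{n+1}(u+v)-F_n(u)]+(1-\alpha)\,[G_{n+1}(u+v)-\rho\,G_n(u)].$$

These functions are bounded.

**Lemma 5.** *For every $v>0$ and $\alpha\in[0,1]$ the following hold.*

*(i) $\Omega_n^\alpha\le0$ on $(-\infty,A_n)$ and $\Omega_n^\alpha\ge0$ on $[B_n,\infty)$. If $v=v_n$, then $\Omega_n^\alpha=0$ on $[B_n,\infty)$.*

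*(ii) If $n\ge1$ and $v\le v_n$, then $\Omega_n^\alpha=K\Omega_{n-1}^\alpha$ on $[A_n,B_n)$.*

*(iii) If $v\le v_j$ for all $1\le j\le n$, then $\Omega_n^\alpha$ and $K\Omega_n^\alpha$ are upcrossing.*

*Proof.* For $u<A_n$ we have $F_n(u)=1$ and $\rho G_n(u)=e^{u+v}$, so both brackets are nonpositive by Lemma 3. For $u\ge B_n$ we have $F_n(u)=G_n(u)=0$, so both brackets are nonnegative. If also $v=v_n$, then $u+v\ge B_{n+1}$ and both vanish. This proves (i).

On $[A_n,B_n)$, differentiating $y_n=X_n-k$ gives

$$F_n(u)=KF_{n-1}(u)-\kappa_0,\qquad G_n(u)=KG_{n-1}(u)+\kappa_1e^u.$$

If $v\le v_n$ and $u\in[A_n,B_n)$, then $u+v\in[A_{n+1},B_{n+1})$, so the same formulas hold for $n+1$ at $u+v$. The terms $\kappa_0$ cancel in the first bracket, and the terms $\kappa_1e^{u+v}$ cancel in the second. Since $K$ commutes with shifts, this proves (ii).

For (iii) we use induction on $n$. The function $\Omega_0^\alpha$ is upcrossing by (i), because $A_0=B_0$. If $\Omega_{n-1}^\alpha$ is upcrossing, then so is $K\Omega_{n-1}^\alpha$, by Lemma 4. By (i) and (ii), $\Omega_n^\alpha$ agrees with $K\Omega_{n-1}^\alpha$ on an interval, is nonpositive to its left, and is nonnegative to its right. Hence $\Omega_n^\alpha$ is upcrossing, and Lemma 4 applies to it in turn. $\square$

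**Lemma 6.** *For every $n\ge0$, $v_{n+1}<v_n$.*

*Proof.* We first derive an identity, valid for any shift $v>0$ and any $j\ge1$. With $E(u)=X_{j+1}(u+v)-X_j(u)$, the definitions give

$$K\Omega_{j-1}^\alpha=\alpha E-E'+(\rho-1)(1-\alpha)X_j'.$$

Define

$$I_j(\alpha)\triangleq\int_0^\infty e^{-\alpha\xi}\,K\Omega_{j-1}^\alpha(B_j+\xi)\,d\xi,\qquad J_j(\alpha)\triangleq-\int_0^\infty e^{-\alpha\xi}X_j'(B_j+\xi)\,d\xi.$$

These integrals converge absolutely, including at $\alpha=0$, because $X_j$ and $X_{j+1}$ are bounded and monotone. Since $E$ vanishes at $+\infty$ and $X_j(B_j)=k(B_j)$, integration yields

$$I_j(\alpha)=X_{j+1}(B_j+v)-k(B_j)-(\rho-1)(1-\alpha)J_j(\alpha). \tag{6}$$

We now use induction on $n$. For $n=0$, take $v=v_0$. Then $\Omega_0^1\le0$ everywhere by Lemma 5(i), so $I_1(1)\le0$. By Eq. 6, $X_2(B_1+v)\le k(B_1)<k(B_1+v)$. Lemma 3 gives $B_2<B_1+v$, which says that $v_1<v_0$.

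Let $n\ge1$, suppose that $v_0>\dots>v_n$, and take $v=v_n$. By Lemma 5(iii), $K\Omega_{n-1}^\alpha$ is upcrossing for every $\alpha$. Since $X_{n+1}(B_n+v)=k(B_n+v)$, Eq. 6 becomes

$$I_n(\alpha)=(\rho-1)\left[\kappa_1e^{B_n}-(1-\alpha)J_n(\alpha)\right]. \tag{7}$$

As $\alpha$ goes from $0$ to $1$, the function $(1-\alpha)J_n(\alpha)$ decreases continuously and strictly from $X_n(B_n)=\kappa_1e^{B_n}+\kappa_0$ to $0$. So there is a weight $\beta\in(0,1)$ with

$$(1-\beta)J_n(\beta)=\kappa_1e^{B_n}. \tag{8}$$

For $\alpha<\beta$ we have $I_n(\alpha)<0$. The upcrossing function $K\Omega_{n-1}^\alpha$ is then negative somewhere in $[B_n,\infty)$, and hence nonpositive on $(-\infty,B_n)$. Letting $\alpha\uparrow\beta$, we see that $K\Omega_{n-1}^\beta\le0$ on $(-\infty,B_n)$. By Lemma 5(i) and (ii), $\Omega_n^\beta\le0$ on the whole line. Thus $I_{n+1}(\beta)\le0$, and Eq. 6 gives

$$X_{n+2}(B_{n+1}+v)\le k(B_{n+1})+(\rho-1)(1-\beta)J_{n+1}(\beta). \tag{9}$$

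To bound the last term we use the weight $\alpha=0$. For $\xi\ge0$, let

$$\psi(\xi)\triangleq K\Omega_{n-1}^0(B_n+\xi)=-X_{n+1}'(B_{n+1}+\xi)+\rho X_n'(B_n+\xi).$$

This function is upcrossing, and $\int_0^\infty\psi=I_n(0)=-(\rho-1)\kappa_0<0$ by Eq. 7. We claim that

$$J_{n+1}(\beta)-\rho J_n(\beta)=\int_0^\infty e^{-\beta\xi}\psi(\xi)\,d\xi<0. \tag{10}$$

This is clear if $\psi\le0$ everywhere. Otherwise let $\xi_0=\inf\{\xi\ge0:\psi(\xi)>0\}$. Then $e^{-\beta\xi}\psi(\xi)\le e^{-\beta\xi_0}\psi(\xi)$ for all $\xi\ge0$, and the claim follows by integration.

Combining Eqs. 8, 9 and 10, we obtain

$$X_{n+2}(B_{n+1}+v)<k(B_{n+1})+(\rho-1)\,\rho\,\kappa_1e^{B_n}=k(B_{n+1}+v).$$

By Lemma 3, $B_{n+2}<B_{n+1}+v$, which says that $v_{n+1}<v_n$. $\square$

We are now in a position to prove the main theorem. The lemmas count time backward from the last chance to respond, so steps that shrink with $n$ are steps that grow as the trial proceeds.

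**Theorem 2.** *Let $(f_0,f_1)$ be a log-concave pair and let $T\ge1$. Suppose that $h_t=h$ for $t<T$, that $h_T\ge h^*$, and that $h(1-d)<c$. Then either $C^0,\dots,C^T$ are all empty, or $C^T$ is the first empty region and*

$$0<\operatorname{logit}b^0-\operatorname{logit}b^1<\operatorname{logit}b^1-\operatorname{logit}b^2<\dots<\operatorname{logit}b^{T-1}-\operatorname{logit}b^T,$$

*with the same inequalities for $1-a^t$ in place of $b^t$. In the second case, on $\{0,\dots,T\}$, the threshold $b^t$ is also strictly decreasing and strictly concave, and $a^t$ is strictly increasing and strictly convex.*

*Proof.* Since $h_T\ge h^*$, we have $V(T,\cdot)=g$, and so $V(T-n,\cdot)=S_h^ng$. If $S_hg=g$, all the regions are empty. Otherwise $M_h(1/2)<1/2$ by Lemma 1. Then Eq. 4 holds, $h<h^*\le1$, and $\operatorname{logit}b^{T-n}=B_n$. The displayed inequalities follow from Lemmas 3 and 6.

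Exchanging the hypotheses gives another log-concave pair and replaces $b^t$ by $1-a^t$. The last statement holds because the inverse of the logit is strictly increasing and concave on $[0,\infty)$. $\square$

Theorem 2 covers the fixed deadline $D=T+1$ whenever $c+d\ge1/2$, and so for all penalties considered in [3]. It covers the minimum of $T+1$ and any geometric time whenever $d\ge1$. It also bounds the speed of collapse, uniformly over log-concave pairs. With $n$ samples left, the next drop in log-odds satisfies

$$B_n-B_{n-1}\le \frac{B_n}{n}\le\frac1n\log\frac{1-c}{c}.$$

We next ask whether other deadlines have the same property. Say that the collapse *never slows* if the regions are nested and, whenever $C^{t+1}\ne\emptyset$,

$$\operatorname{logit}b^t-\operatorname{logit}b^{t+1}\le\operatorname{logit}b^{t+1}-\operatorname{logit}b^{t+2}, \tag{11}$$

and likewise for $1-a^t$. Note that this includes the step at which the thresholds meet.

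**Theorem 3.** *Suppose that $d\ge1-2c$. The following are equivalent.*

*(i) The collapse never slows for any log-concave pair.*

*(ii) The collapse never slows for any Gaussian pair.*

*(iii) There are $h<h^*$ and $T\in\{0,1,\dots,\infty\}$ such that $h_t=h$ for $t<T$ and $h_t\ge h^*$ for $t\ge T$.*

*Proof.* The assumption gives $c+d>1/2$ and $h^*(1-d)\le c$. Every $h\in[0,h^*)$ therefore satisfies $h(1-d)<c$. Hence (iii) implies (i), by Theorem 2 when $1\le T<\infty$, and because the thresholds are constant when $T$ is $0$ or $\infty$. Clearly (i) implies (ii).

Assume (ii). By Theorem 1(a), $\min(h_t,h^*)$ is nondecreasing. If (iii) fails, then $h_t<h_{t+1}<h^*$ for some $t$, and $h_j\ge h_{t+1}$ for all $j>t$. We will choose $\mu$ so that $C^{t+1}$ is nonempty but much smaller than $C^t$.

As $\mu$ goes from $0$ to $\infty$, $\eta$ decreases continuously and strictly from $1/2$ to $0$. So $\epsilon\triangleq1/2-M_{h_{t+1}}(1/2)$ increases through zero at some $\mu_0>0$. At $\mu_0$ we have $\eta<d$, since otherwise $M_{h_{t+1}}(1/2)\ge c+d>1/2$. It follows that $M_{h_t}(1/2)<1/2$ at $\mu_0$. By continuity there is a $\bar p>1/2$ such that $M_{h_t}(\bar p)<g(\bar p)$, and hence $b^t>\bar p$, for all $\mu$ near $\mu_0$.

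Now let $\mu>\mu_0$, so that $\epsilon>0$ and $C^{t+1}\ne\emptyset$. The function $g-M_{h_{t+1}}$ is convex on each half of $[0,1]$ and negative at $0$ and $1$, so it is at most $\epsilon$. By Lemma 2, $g-S_{h_j}g\le\epsilon$ for all $j>t$. Let

$$\Gamma\triangleq\sup_{j>t,\ p\in[0,1]}\{g(p)-V(j,p)\}.$$

Eq. 3 gives $\Gamma\le\epsilon+(1-h_{t+1})\Gamma$, and so $\Gamma\le\epsilon/h_{t+1}$. On $[1/2,1]$, the convex function $g-Q(t+1,\cdot)$ is at most $\Gamma$ at $1/2$, at most $-c$ at $1$, and zero at $b^{t+1}$. Hence $2b^{t+1}-1\le\Gamma/c$.

As $\mu\downarrow\mu_0$, we conclude that $b^{t+1}\to1/2$. The right side of Eq. 11 is at most $\operatorname{logit}b^{t+1}$, which tends to zero, while the left side stays bounded away from zero. This contradicts (ii). $\square$

Theorem 3 concerns all signal strengths at once. For one given pair, the strict inequalities of Theorem 2 survive small changes in $h_0,\dots,h_{T-1}$. Indeed, $Q$ depends continuously on these rates, and $Q-g$ changes sign strictly at each threshold by Lemma 1. When $c+d>1/2$, the inequalities therefore persist for every stochastic deadline that is sufficiently concentrated at $T+1$.

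## 3 Examples

We first show that the assumption on the observations in Theorem 2 cannot be dropped. Take Bernoulli observations with success probabilities $q_0=1/2$ and $q_1=3/4$, a fixed deadline with $T\ge3$, $c=1/20$, and $d\ge1/2$. Eq. 5 does not depend on log-concavity. Written in terms of the odds $z=e^u$, it holds with

$$K\phi(z)=\tfrac12\phi(z/2)+\tfrac12\phi(3z/2),\qquad k(z)=(1+z)/20.$$

We have $X_1(3/2)=1/8=k(3/2)$, so $B_1=\log(3/2)$. Next, $y_1(3/4)=\max\{1/4,9/40\}=1/4$ and $y_1(9/4)=0$. Thus $X_2(3/2)=1/8$ and $B_2=B_1$. However, $y_1(9/8)=9/80$ and $y_1(3/8)\ge5/8$, which give

$$y_2(3/4)\ge\frac5{16}+\frac9{160}-\frac7{80}=\frac9{32}.$$

Hence $X_3(3/2)\ge9/64>k(3/2)$, and $B_3>B_2$. In forward time, $b^{T-3}>b^{T-2}=b^{T-1}=3/5$. The threshold falls and then pauses, so it is not concave.

Our second example is the drift-diffusion model. The observer sees a standard Brownian motion with drift $\theta\mu$, where $\mu>0$. The deadline $D$ is exponential with rate $\lambda\ge0$, the loss is given by Eq. 1, and a decision must be made within a time $r$. Here $c$ may be any positive cost rate. Let $W(r,p)$ be the least expected loss, and let $a(r)$ and $b(r)$ be the infimum and supremum of $\{p:W(r,p)<g(p)\}$. The case $\lambda=0$ is the finite-horizon problem of [11].

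**Corollary.** *If $\lambda(1-d)<c$, then $\operatorname{logit}b(r)$ is concave and $\operatorname{logit}a(r)$ is convex on $(0,\infty)$.*

*Proof.* Let $\Delta=2^{-m}$, let $r$ be a positive multiple of $\Delta$, and allow decisions only at multiples of $\Delta$. The resulting value $W_\Delta(r,\cdot)$ is $S_{h_\Delta}^{r/\Delta}g$ for a Gaussian pair with separation $\mu\sqrt\Delta$, with sampling cost and hazard rate

$$c_\Delta=c\int_0^\Delta e^{-\lambda s}\,ds,\qquad h_\Delta=1-e^{-\lambda\Delta}=\lambda c_\Delta/c.$$

The first part of Eq. 4 holds by assumption. The second holds for small $\Delta$, because $1/2-\eta$ is of order $\sqrt\Delta$ while $c_\Delta$ and $h_\Delta$ are $O(\Delta)$. By Lemma 6, the upper log-odds threshold of $W_\Delta$ is concave along the grid.

Rounding a stopping time up to the grid, and keeping the decision, adds at most $(c+\lambda d)\Delta$ to the loss. Hence $W_\Delta(r,\cdot)\downarrow W(r,\cdot)$ for dyadic $r$. The discrete continuation regions increase to $\{W(r,\cdot)<g\}$, and their upper endpoints converge to $b(r)$.

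These limits are less than $1$. For some $c'>0$ and all small $\Delta$ we have $\kappa_1\ge\kappa_0\ge c'\Delta$. By Eq. 5, the discrete regions then lie inside those for hazard rate zero and sampling cost $c'\Delta$. These in turn lie inside the continuation region of the infinite-horizon Wiener test with cost rate $c'$, which is an interval with both endpoints in $(0,1)$ ([20], Sec. 21).

Thus $\operatorname{logit}b$ is finite and concave on the positive dyadic numbers, and has a continuous concave extension to $(0,\infty)$. Since $W$ is nonincreasing in $r$, the function $\operatorname{logit}b$ is nondecreasing, and so it coincides with this extension. The statement for $a$ follows by symmetry. $\square$

## 4 Discussion

In this work, we determined when time pressure makes the optimal thresholds collapse for every pair of observation densities. The hazard condition of [3] is necessary as well as sufficient, except at rates so high that sampling has already ceased. The condition $d\ge1/2$ can be relaxed to $c+d\ge1/2$, and below that level only a constant hazard rate works. For log-concave pairs and the deadlines of Theorem 2, we showed that each step of the collapse is larger than the one before.

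The concavity result does not cover every deadline with an increasing hazard rate, and Theorem 3 shows that it cannot. The counterexamples in that proof use regions that are about to close. It remains open whether deadlines such as the uniform give concave thresholds away from the last step. We have also not settled the case $h(1-d)\ge c$, in which the constant $\kappa_0$ is no longer positive.

These results restrict the threshold shapes that an ideal observer can have. Consider a task with Gaussian evidence of known strength, a constant cost of time, and a precisely known deadline that is costly to miss. Over the course of a trial, the optimal upper threshold cannot decline linearly, and it cannot follow a convex curve such as an exponential or hyperbolic decay. If a subject's threshold is found to fall quickly and then level off, then the subject is not optimal or one of these assumptions fails, for example through uncertainty about the signal strength or about the timing of the deadline.
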